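\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\MP}{\mathit{MaxVar}_{\mathrm{PM}}}
\newcommand{\MH}{\mathit{MaxVar}_{\mathrm{HM}}}
\newcommand{\MD}{\mathit{MaxVar}_{\mathrm{Du}}}
\def\header{\vspace{2.5mm}\noindent}

\begin{document}

\title{Comparing Locally Private Mechanisms for Multidimensional Data with One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local differential privacy (LDP) allows an untrusted aggregator to estimate averages from reports that users randomize themselves. Two standard randomizers for numeric data are the Piecewise Mechanism and the Hybrid Mechanism of Wang et al.\ (ICDE 2019). Their main theorem ranks these two and the mechanism of Duchi et al.\ by worst-case variance, for every dimension and every privacy budget. In this paper, we give a short, self-contained proof of the whole theorem, including its two exact thresholds. The proof rests on the observation that if the Piecewise Mechanism has range $[-C,C]$, then Duchi et al.'s mechanism has outputs $\pm(C+1/C)/2$. Squaring this number gives a two-sided bound on a second moment. One side ranks the Hybrid Mechanism against the Piecewise Mechanism, and the other ranks the latter against Duchi et al.'s on multidimensional data. The argument also shows that the gap in this last comparison always exceeds $1$, and that the constant $1$ is best possible.
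\end{abstract}

\section{Introduction}\label{sec:intro}

Under local differential privacy (LDP)~\cite{KLNRS,DJW}, a record is randomized before it leaves its owner, so the party that collects the data need not be trusted. When the records are numeric and the reports are unbiased, the collector estimates a mean by averaging. The quality of a mechanism is then measured by the largest variance that a report can have.

Wang et al.~\cite{Wang19} introduced the Piecewise Mechanism (PM) and the Hybrid Mechanism (HM) for this task, and compared them with the earlier mechanism of Duchi et al.~\cite{DJW}. Their main result is the following; all three mechanisms are defined in Sections~\ref{sec:single} and~\ref{sec:multi}.

\begin{theorem}[Wang et al.~\cite{Wang19}]\label{thm:main}
For every $d\ge1$ and $\epsilon>0$, PM and HM are unbiased $\epsilon$-LDP mechanisms on $[-1,1]^d$, and the worst-case variances are ordered as in Table~\ref{tab:main}, where
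\begin{align*}
\epsilon^{\#}&=\textstyle\ln\frac{7+4\sqrt7+2\sqrt{20+14\sqrt7}}{9}\approx1.29,\\
\epsilon^{*}&=\textstyle\ln\frac{-5+2\sqrt[3]{6353-405\sqrt{241}}+2\sqrt[3]{6353+405\sqrt{241}}}{27}\approx0.61.
\end{align*}
\end{theorem}

\begin{table}[t]
\centering
\caption{The ranking of worst-case variances in~\cite{Wang19}. Corollary~\ref{cor:single} proves the rows with $d=1$, and Corollary~\ref{cor:multi} the row with $d>1$.}
\label{tab:main}
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
\multicolumn{2}{|l|}{Setting}&Ranking\\ \hline
$d=1$&$0<\epsilon\le\epsilon^*$&$\MH=\MD<\MP$\\
&$\epsilon^*<\epsilon<\epsilon^\#$&$\MH<\MD<\MP$\\
&$\epsilon=\epsilon^\#$&$\MH<\MP=\MD$\\
&$\epsilon>\epsilon^\#$&$\MH<\MP<\MD$\\ \hline
$d>1$&$\epsilon>0$&$\MH<\MP<\MD$\\ \hline
\end{tabular}
\end{table}

The route taken in~\cite{Wang19} is to write out each variance and then compare the formulas, first for $d=1$ and again for $d>1$. The second comparison is the awkward one. The formulas for PM and HM are rational functions of $e^{\epsilon/(2k)}$, where the integer $k$ jumps as $\epsilon$ grows. The formula for HM has two branches, and the one for Duchi et al.'s mechanism involves binomial coefficients and the parity of $d$. Crude estimates do not suffice, because for $d=3$ the ratio $\MP/\MD$ tends to $1$ as $\epsilon\to0$.\footnote{The published text of~\cite{Wang19} states that the ranking follows from the formulas, and defers the proofs of the supporting lemmas to a full version that we have not been able to consult. Our description refers to the published text. We know of no independent proof of the whole table.}

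This paper replaces these comparisons by one identity. Let $[-C,C]$ be the range of PM, let $m_1$ be its largest second moment, and let $\pm D$ be the outputs of Duchi et al.'s mechanism, all for a single attribute. Then
\[
4D^2=3m_1+C^{-2},\qquad\text{so}\qquad D^2<m_1<\tfrac43D^2 .
\]
The lower bound on $m_1$ shows that HM beats PM in every dimension, without any need to evaluate the worst-case variance of HM. The upper bound shows that PM beats Duchi et al.'s mechanism for $d>1$: collecting $d$ attributes multiplies the second moment of the latter by at least $\frac43d$, whereas sampling one attribute multiplies that of PM by only $d$. We use no derivatives, no integral beyond the moments of a uniform variable, no Stirling estimates and no numerical verification. The only sizable arithmetic is in recognizing the radicals that define $\epsilon^*$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:single} proves Theorem~\ref{thm:main} for $d=1$, and Section~\ref{sec:multi} for $d>1$. Section~\ref{sec:related} discusses earlier work and the ideas we take from it, and Section~\ref{sec:conclusion} sums up.

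\section{Preliminaries}\label{sec:prelim}

A user holds a tuple $t=(t_1,\dots,t_d)\in[-1,1]^d$, and a \emph{mechanism} turns it into a random report $t^*\in\mathbb R^d$. The mechanism is \emph{unbiased} if $\E[t^*]=t$ for all $t$. Its \emph{worst-case variance} $\mathit{MaxVar}$ is the maximum of $\Var[t^*_j]$ over all $t$ and $j$.

\begin{definition}[$\epsilon$-LDP]
A mechanism is $\epsilon$-LDP if the probability that its report lies in any given measurable set changes by a factor of at most $e^\epsilon$ when the input changes.
\end{definition}

By averaging, a mixture of $\epsilon$-LDP mechanisms with input-independent weights is $\epsilon$-LDP. By multiplying likelihood ratios, $k$ independent $(\epsilon/k)$-LDP reports are jointly $\epsilon$-LDP.

Throughout, we write
\begin{equation}\label{eq:notation}
s=e^{\epsilon/2},\quad C=\frac{s+1}{s-1},\quad D=\frac{s^2+1}{s^2-1}=\frac{C+C^{-1}}2 .
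\end{equation}
Note that $s>1$ and $C>D>1$.

\section{Analyzing A Single Numeric Attribute}\label{sec:single}

In this section $d=1$. Section~\ref{sec:duchi} recalls Duchi et al.'s mechanism, Section~\ref{sec:PM} relates its second moment to that of PM, and Section~\ref{sec:HM} deduces the ranking.

\subsection{Duchi et al.'s Mechanism}\label{sec:duchi}

This mechanism reports $\pm D$ with probabilities $\frac12(1\pm t/D)$. As $t$ varies, each probability changes by a factor of at most $\frac{D+1}{D-1}=e^\epsilon$, so the mechanism is $\epsilon$-LDP. Its mean is $t$ and its second moment is $D^2$. Hence $\MD=D^2$.

\subsection{Piecewise Mechanism}\label{sec:PM}

The report of PM has density $\frac{s}{2C}$ on the interval $I_t=\big[\frac{st-1}{s-1},\frac{st+1}{s-1}\big]$, and density $\frac1{2Cs}$ on the rest of $[-C,C]$. This is~\cite[Eq.~(5)]{Wang19} in the notation of Equation~\ref{eq:notation}.

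\begin{lemma}\label{lem:PM}
PM is $\epsilon$-LDP and unbiased, and its second moment on input $t$ is
\[
m_t=\frac{s+3}{3(s-1)^2}+\frac{s}{s-1}\,t^2 .
\]
Moreover, $m_1=(C^2+2)/3$ and $\MP=m_1-1$.
\end{lemma}

\begin{proof}
The two density values have ratio $s^2=e^\epsilon$, which gives privacy. With $U$ uniform on $[-1,1]$, the report can be generated as
\[
t^*=\begin{cases}
CU&\text{with probability }1/s,\\
(st+U)/(s-1)&\text{with probability }1-1/s.
\end{cases}
\]
Indeed, the first branch contributes density $\frac1{2Cs}$ on $[-C,C]$, and the second adds $\frac{(s-1)^2}{2s}=\frac{s^2-1}{2Cs}$ on $I_t$. Since $\E[U]=0$ and $\E[U^2]=\frac13$, we get $\E[t^*]=t$ and
\[
\E[(t^*)^2]=\frac{C^2}{3s}+\frac{s^2t^2+1/3}{s(s-1)}=m_t .
\]
At $t=1$ this gives $3m_1=\frac{3s^2-2s+3}{(s-1)^2}=C^2+2$. The variance $m_t-t^2$ increases with $t^2$, so its maximum is $m_1-1$.
\end{proof}

The next lemma is the key step.

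\begin{lemma}\label{lem:key}
For every $\epsilon>0$, we have $D^2<m_1<\frac43D^2$.
\end{lemma}

\begin{proof}
Squaring $2D=C+C^{-1}$ gives
\begin{equation}\label{eq:key}
4D^2=3m_1+C^{-2},
\end{equation}
and $0<C^{-2}<1<m_1$.
\end{proof}

The two thresholds are the budgets at which the largest and the smallest variance of PM cross $D^2$.

\begin{lemma}\label{lem:thresholds}
(i) $\MP-\MD$ has the sign of $\epsilon^\#-\epsilon$.
(ii) $m_0-D^2$ has the sign of $\epsilon^*-\epsilon$.
\end{lemma}

\begin{proof}
(i) With $c=\cosh(\epsilon/2)=\frac{s^2+1}{2s}$,
\[
\frac{m_1-1}{D^2}=\frac{4s(s+1)^2}{3(s^2+1)^2}=\frac23\Big(\frac1c+\frac1{c^2}\Big).
\]
This decreases strictly in $\epsilon$, and equals $1$ at $c=\frac{1+\sqrt7}3$. There $\cosh\epsilon=2c^2-1=\frac{7+4\sqrt7}9$, that is, $\epsilon=\epsilon^\#$.

(ii) We have
\[
D^2-m_0=\frac{s\,\big(s^2(3s-1)+s-7\big)}{3(s^2-1)^2}.
\]
On $s\ge1$ the cubic factor increases strictly from $-4$ to $\infty$, so it changes sign exactly once. It remains to name the root. There $x=s^2=e^\epsilon$ satisfies $s(3x+1)=x+7$, and squaring gives $9x^3+5x^2-13x-49=0$. Putting $x=(2z-5)/27$ turns this into $z^3=3\cdot94\,z+2\cdot6353$. Since $6353^2-94^3=405^2\cdot241>0$, Cardano's formula gives the unique real solution
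\[
z=\sqrt[3]{6353-405\sqrt{241}}+\sqrt[3]{6353+405\sqrt{241}},
\]
that is, $\epsilon=\epsilon^*$.
\end{proof}

\subsection{Hybrid Mechanism}\label{sec:HM}

Consider running PM with probability $\alpha$, and Duchi et al.'s mechanism otherwise. Every such mixture is unbiased and $\epsilon$-LDP. Let $W(\alpha)$ be its worst-case variance, so that $W(0)=\MD$ and $W(1)=\MP$, and put $\alpha_0=1-1/s$. HM is the mixture with $\alpha=\alpha_0$ if $\epsilon>\epsilon^*$, and with $\alpha=0$ otherwise.

\begin{lemma}\label{lem:HM}
The weight used by HM minimizes $W$, and $\MH<\MP$. In addition, $\MH\le\MD$, with equality exactly when $\epsilon\le\epsilon^*$.
\end{lemma}

\begin{proof}
The variance $\alpha m_t+(1-\alpha)D^2-t^2$ is affine in $t^2$, with coefficient $\alpha/\alpha_0-1$. So a worst input is $t=0$ for $\alpha\le\alpha_0$, and $t=1$ for $\alpha\ge\alpha_0$. The graph of $W$ therefore consists of two segments, with slope $m_0-D^2$ on $[0,\alpha_0]$ and slope $m_1-D^2$ on $[\alpha_0,1]$. The second slope is positive by Lemma~\ref{lem:key}, and the first is negative exactly when $\epsilon>\epsilon^*$, by Lemma~\ref{lem:thresholds}(ii). Thus the minimum is below $W(1)$. It is $W(\alpha_0)<W(0)$ if $\epsilon>\epsilon^*$, and $W(0)$ otherwise.
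\end{proof}

\begin{corollary}\label{cor:single}
Theorem~\ref{thm:main} holds for $d=1$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:HM} compares HM with the other two mechanisms, and Lemma~\ref{lem:thresholds}(i) compares those two with each other.
\end{proof}

\section{Analyzing Multiple Attributes}\label{sec:multi}

Now let $d>1$. Section~\ref{sec:multi-duchi} bounds the variance of Duchi et al.'s mechanism from below, and Section~\ref{sec:multi-PM} completes the proof of Theorem~\ref{thm:main}.

\subsection{Duchi et al.'s Mechanism for Multiple Attributes}\label{sec:multi-duchi}

We use the form of the mechanism given in~\cite[Algorithm~3]{Wang19}. Let $B=C_dD$, where
\[
C_d=\begin{cases}
2^{d-1}\big/\binom{d-1}{(d-1)/2}&\text{for odd }d,\\[1mm]
\big(2^{d-1}+\frac12\binom d{d/2}\big)\big/\binom{d-1}{d/2}&\text{for even }d.
\end{cases}
\]
The user draws $v\in\{-1,1\}^d$ with independent coordinates and mean $t$. With probability $e^\epsilon/(e^\epsilon+1)$, the report is uniform among the points $z\in\{-B,B\}^d$ with $z\cdot v\ge0$. Otherwise it is uniform among those with $z\cdot v\le0$.

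\begin{lemma}\label{lem:duchi}
For $d>1$, we have $\MD=C_d^2D^2\ge\frac43dD^2$.
\end{lemma}

\begin{proof}
Every coordinate of the report has second moment $B^2$, and at $t=0$ it has mean $0$ by symmetry. So $\MD=B^2$.

The inequality $C_d^2\ge\frac43d$ is an equality at $d=3$, as $C_3=2$. It passes from an odd $d$ to $d+2$ because
\[
\Big(\frac{C_{d+2}}{C_d}\Big)^2=\Big(\frac{d+1}d\Big)^2>\frac{d+2}d .
\]
For even $d$, the identity $\binom d{d/2}=2\binom{d-1}{d/2}$ gives $C_d=C_{d+1}+1$, so the inequality follows from the odd case.
\end{proof}

\subsection{PM and HM for Multiple Attributes}\label{sec:multi-PM}

Following~\cite[Algorithm~4]{Wang19}, let
\[
k=\max\{1,\min\{d,\lfloor\epsilon/2.5\rfloor\}\},\qquad r=d/k\ge1 .
\]
The user picks a uniformly random set of $k$ coordinates. For each chosen $j$, she independently runs the scalar PM or HM on $t_j$ with budget $\epsilon/k$, and reports $r$ times the result. The other coordinates are reported as $0$. We mark quantities evaluated at budget $\epsilon/k$ with a prime, as in $s'$, $C'$, $D'$ and $m_1'$.

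\begin{lemma}\label{lem:sampling}
Both extended mechanisms are $\epsilon$-LDP and unbiased, and $\MH<\MP=rm_1'-1$.
\end{lemma}

\begin{proof}
The chosen set does not depend on $t$, and each of its $k$ coordinates uses budget $\epsilon/k$, which gives privacy. Let $x$ denote an output of the scalar mechanism on $t_j$. Then $t_j^*$ is $rx$ with probability $1/r$ and $0$ otherwise. So $\E[t_j^*]=t_j$ and
\begin{equation}\label{eq:sampling}
\Var[t_j^*]=r\,\E[x^2]-t_j^2=\Var[x]+(r-1)\,\E[x^2].
\end{equation}
For PM, both $\Var[x]$ and $\E[x^2]$ peak at $t_j=1$, with values $m_1'-1$ and $m_1'$. For HM, $\Var[x]<m_1'-1$ by Lemma~\ref{lem:HM}. Also $\E[x^2]$ is a weighted average of $m'_{t_j}$ and $D'^2$, so it is at most $m_1'$ by Lemma~\ref{lem:key}.
\end{proof}

\begin{corollary}\label{cor:multi}
For all $d>1$ and $\epsilon>0$,
\[
\MH<\MP<\MD-1 .
\]
In particular, Theorem~\ref{thm:main} holds for $d>1$.
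\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:duchi} and~\ref{lem:sampling}, it suffices to show that $m_1'/k<\frac43D^2$. For $k=1$ this is Lemma~\ref{lem:key}. For $k\ge2$ we have $\epsilon/k\ge2.5$, so $s'\ge e^{5/4}>1+\frac54+\frac{25}{32}>3$. Then $C'<2$ and $m_1'=(C'^2+2)/3<2$, whence $m_1'/k<1<\frac43D^2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The following remarks are not needed for it.

\header
\textbf{Sharpness.} For $d=3$ and $\epsilon<5$ we have $k=1$, and Equation~\ref{eq:key} reads
\[
\MD-\MP=4D^2-(3m_1-1)=1+C^{-2}.
\]
Since $C\to\infty$ as $\epsilon\to0$, the constant $1$ in Corollary~\ref{cor:multi} cannot be increased. Both variances diverge in this limit, so their ratio tends to $1$.

\header
\textbf{Two details of~\cite{Wang19}.} When $\epsilon/k\le\epsilon^*$, Equation~\ref{eq:sampling} gives the variance of HM as $rD'^2-t_j^2$. The second branch of~\cite[Eq.~(15)]{Wang19} exceeds this by $rt_j^2$; our proof does not use that formula. Also, for even $d$, the ties $z\cdot v=0$ allow a likelihood ratio of $e^\epsilon+1$ in the mechanism of Section~\ref{sec:multi-duchi}. Nguy\^en et al.~\cite{Harmony} noticed a failure of this kind under another tie convention. Theorem~\ref{thm:main} concerns only the variance of this baseline as specified in~\cite{Wang19}, and we make no claim about its repaired versions.

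\header
\textbf{Error of the estimated mean.} The error bound that accompanies the theorem in~\cite{Wang19} follows by the argument of~\cite{Harmony}, which we include for completeness. By Bernstein's inequality~\cite{BLM}, the average of $n$ independent centered variables, with variances at most $\sigma^2$ and absolute values at most $b$, has absolute value at most $\sqrt{2\sigma^2L/n}+2bL/(3n)$ with probability at least $1-2e^{-L}$. For both PM and HM we have $|x|\le C'$, so we may take $\sigma^2=rC'^2$ and $b=2rC'$. Let $L=\ln(2d/\beta)$. With probability at least $1-\beta$, all $d$ means estimated from $n$ users then have error at most
\[
C'\Big(\sqrt{2rL/n}+4rL/(3n)\Big).
\]
Here $C'\le1+4k/\epsilon\le3+4/\epsilon$. This yields the rate $O\big(\sqrt{dL}/(\epsilon\sqrt n)\big)$ of~\cite[Lemma~5]{Wang19} in the usual regime $\epsilon=O(1)$ and $n\ge dL$, which is left implicit there.

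\section{Related Work}\label{sec:related}

Duchi et al.~\cite{DJW} developed the minimax theory of locally private estimation, and proposed the baseline studied here. Nguy\^en et al.~\cite{Harmony} obtained the same rate by reporting one random coordinate; Equation~\ref{eq:sampling} extends their second-moment calculation. The closest work is that of Wang et al.~\cite{Wang19}, to whom PM, HM, the optimal mixing weight, the choice of $k$, both thresholds and Theorem~\ref{thm:main} are due. Lemmas~\ref{lem:PM}, \ref{lem:thresholds}, \ref{lem:HM} and~\ref{lem:sampling} reprove facts stated or implicit in their paper. Our contribution is the route through Equation~\ref{eq:key} and the matching constant $\frac43$ in Lemma~\ref{lem:duchi}, together with the sharp gap in Corollary~\ref{cor:multi}.

Two of our tools are standard. The mixture in Lemma~\ref{lem:PM} is an instance of the privacy blanket decomposition of Balle et al.~\cite{Blanket}, which splits off the input-independent part of a mechanism. The induction in Lemma~\ref{lem:duchi} is the familiar monotonicity argument behind Wallis-type bounds for central binomial coefficients.

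Later work has mostly sought better mechanisms. Zhao et al.~\cite{Zhao} quote the scalar comparison from~\cite{Wang19}, and improve on it with a three-output mechanism and retuned piecewise mechanisms. Baek et al.~\cite{Baek} bound the optimal scalar worst-case variance from both sides by cone programming. Park et al.~\cite{Park} determine that optimum in closed form for $\epsilon\le0.712$. None of these results is used above.

\section{Conclusion}\label{sec:conclusion}

We have proved the full ranking of PM, HM and Duchi et al.'s mechanism from their definitions. Apart from locating the two thresholds, the comparison comes down to the bounds $D^2<m_1<\frac43D^2$, which follow from squaring $C+1/C$, and to $C_d^2\ge\frac43d$. The same identity explains why three attributes and a small budget form the closest case.

\end{document}
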